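# Private Federated Learning of Non-Convex Models: The Price of Visible Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), a client sees every parameter value at which it evaluates its loss. Differential Privacy (DP) must therefore cover the training process as well as its result. We determine the cost of this requirement for smooth non-convex losses when the server is fully trusted. Finding a point with gradient norm $\alpha$ in dimension $d$ takes $\Theta\big(\sqrt{d\ln(1/\delta)}/(\epsilon\alpha^{3/2})\big)$ clients under $(\epsilon,\delta)$-DP. Under $\epsilon$-DP it takes $d/(\epsilon\alpha^2)$ clients, up to a logarithmic factor. The lower bounds hold for every protocol that makes at most $e^{cd}$ loss evaluations, with unrestricted messages and local computation. They show that known variance-reduced methods are optimal, and that FL with a trusted server is polynomially harder than central DP. They also show that no such protocol can, in general, retain the inherent privacy of a Gibbs hyper-posterior, even on inputs where exact non-private sampling is easy.

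## 1 Introduction

*Federated Learning (FL)* trains a shared parameter on data that remain with $n$ *clients*. A *server* proposes parameter values, the clients evaluate their losses there, and the server combines the replies. Even when the server is trusted, its proposals reach the clients, and each proposal depends on everyone's data. A privacy guarantee has to account for these proposals.

Boroujeni et al. (2025) face this issue when learning a shared prior for personalized FL. Their ideal output is a draw from a Gibbs *hyper-posterior*, which is private without added noise. Their federated approximation loses this property, and their repair injects noise proportional to the number of rounds. They leave a better privacy-utility trade-off open. This raises three questions.

- (*q*1) What is the best trade-off that any federated protocol can achieve for non-convex losses?
- (*q*2) Does a trusted server make FL as powerful as central DP, where only the output is protected?
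- (*q*3) Can some federated sampler retain the inherent privacy of the hyper-posterior?

The tightness of composition theorems does not answer these questions. A protocol owes us only one final point. On the way, it may keep a secret state, send decoys, or let clients explore their own losses.

We answer (*q*1) with matching bounds, summarized in Table 1, and we answer (*q*2) and (*q*3) negatively. The reason is that some non-convex problems force the server to pass about $1/\alpha$ different $d$-dimensional messages between groups of clients. All of them consume privacy, although the final answer has only $d$ coordinates.

**Table 1:** Number of clients needed to reach gradient norm $\alpha$. The first two rows assume condition (1).

| What is protected | Clients | Source |
|---|---|---|
| Training, $e^{-d/\alpha}\le\delta\le n^{-2}$ | $\Theta\big(\sqrt{d\ln(1/\delta)}/(\epsilon\alpha^{3/2})\big)$ | Theorem 4.1; upper bound known |
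| Training, $\delta=0$ | $\tilde\Theta\big(d/(\epsilon\alpha^{2})\big)$ | Theorems 4.1 and 5.1 |
| Output only, $\delta=0$ | $\tilde O\big(d/(\epsilon\alpha)\big)$ | Lowy et al. (2024) |

## 2 Related work and novel contributions

**Private non-convex optimization.** Tran & Cutkosky (2022) and Arora et al. (2023) reach gradient norm $\alpha$ with about $\sqrt d/(\epsilon\alpha^{3/2})$ samples. Murata & Suzuki (2023) do so in a distributed setting. The best lower bound we know of has order $\sqrt{d\ln(1/\delta)}/(\epsilon\alpha)$ and already holds for convex losses (Arora et al., 2023). Lowy et al. (2024) improve the upper bound in low dimension through the exponential mechanism, which may need exponentially many evaluations. For convex risk minimization under approximate DP, publishing all iterates costs essentially nothing (Bassily et al., 2014).

**Private sampling.** Exact Gibbs sampling is private (McSherry & Talwar, 2007; Wang et al., 2015). Guarantees for its Markov chain implementations have been obtained under ergodicity or other structural assumptions (Seeman et al., 2021; Bertazzi et al., 2025). Bounds that do not grow with time rely on hiding the intermediate states, as in Altschuler & Talwar (2022). In FL, the clients see those states.

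**Restricted models of privacy.** Menart & Nikolov (2025) bound the number of queries needed for convex optimization when the gradient oracle itself is privatized. Our server instead receives exact replies. Jain et al. (2023) prove lower bounds for continual release, where every intermediate output must be accurate. Our privacy notion combines joint DP (Kearns et al., 2014) with the private access patterns of Chan et al. (2019).

**Lower-bound techniques.** We use chains of hidden directions (Carmon et al., 2020; Arjevani et al., 2023), with alternate links held by different machines (Arjevani & Shamir, 2015). Hiding a long descent path in low dimension goes back to Vavasis (1993). The privacy argument builds on fingerprinting (Bun et al., 2014; Dwork et al., 2015) and on the copying argument of Steinke & Ullman (2016).

**Novelties.** To our knowledge, this is the first lower bound that matches the exponent $3/2$. It rests on two new ingredients. The first is a landscape whose chain may be exponentially longer than the dimension, while each link can be learned only from an $O(\alpha)$ fraction of the clients. The second is a fingerprinting argument that extracts one informative query from exponentially many adaptive ones, even though the protocol may later learn the hidden direction exactly.

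## 3 Preliminaries and notation

Let $\mathcal F$ be the class of differentiable $f:\mathbb R^d\to\mathbb R$ such that $\|\nabla f\|\le1$, $\nabla f$ is $1$-Lipschitz, and $f(0)-\inf f\le1$. Client $i$ holds $f_i\in\mathcal F$, and $F=\frac1n\sum_if_i$. A point $\phi$ is *$\alpha$-stationary* if $\|\nabla F(\phi)\|\le\alpha$. The letters $c,C$ denote positive absolute constants.

**Protocols.** A *query* $(i,\phi)$ returns the value and all existing derivatives of $f_i$ at $\phi$. A *protocol* is a randomized procedure that chooses queries adaptively, sees all replies, and outputs a point. We count the output as a last query, addressed to no client. The total number of queries is at most $N$.

Any federated algorithm whose clients access their losses by evaluation has this form: list its evaluations by round, then by client, then in local order. Local steps, higher-order information, individual messages and secret server state are all allowed.

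**Definition 3.1.** For a set $G$ of clients, let $\mathrm{Log}_{-G}$ be the ordered list of queries addressed to clients outside $G$. A protocol is *$(\epsilon,\delta)$-private during training* if, for all inputs $S,S'\in\mathcal F^n$ that differ only at a client $i$, and all events $E$,
$$\Pr_S\big[(\mathrm{Log}_{-\{i\}},\text{output})\in E\big]\le e^\epsilon\Pr_{S'}\big[(\mathrm{Log}_{-\{i\}},\text{output})\in E\big]+\delta .$$

This requirement holds whenever the pooled view of the other clients, together with the output, is private. It also holds whenever the server's broadcasts and output are private and each client's evaluation points are determined by the broadcasts and its own loss.

By chaining, if two inputs differ at $g$ clients of $G$, then $\mathrm{Log}_{-G}$ satisfies the same inequality with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$. We call this *group privacy*.

**Hyper-posteriors.** Given a hyper-prior $\mathcal P$ and losses $\ell_i:\mathbb R^d\to[0,1]$, the Gibbs hyper-posterior is
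$$\mathcal Q^*(d\phi)\propto\mathcal P(d\phi)\,e^{-\tau\sum_i\ell_i(\phi)}.$$
One exact draw is $2\tau$-DP. In Boroujeni et al. (2025), $\ell_i(\phi)$ is the normalized negative log marginal likelihood of client $i$ under a prior $P_\phi$. Every bounded loss arises in this way from point-mass priors and one record per client.

**Parameter range.** Section 4 assumes, for a sufficiently large $C$,
$$n\ge C,\qquad \alpha\le 1/C,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le n^{-2},\qquad d\ge C\ln(nN/\alpha).\tag{1}$$
Some bound on $N$ is necessary. With $n(C/\alpha)^{2d}$ fixed queries, the server can tabulate $\nabla F$ on an $(\alpha/4)$-net of the ball of radius $4/\alpha$ and apply the exponential mechanism to $\|\nabla F\|$. This gives the last row of Table 1.

## 4 Theoretical limits of private federated training

All proofs are in Section 7.

**The optimal trade-off.** Our main result addresses (*q*1).

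**Theorem 4.1.** *Assume (1). Suppose a protocol is $(\epsilon,\delta)$-private during training and, on every input, outputs an $\alpha$-stationary point with probability at least $1/2$. Then*
$$n\ \ge\ \frac{c}{\epsilon\alpha}\sqrt{\frac d\alpha\,\min\Big\{\ln\frac1\delta,\ \frac d\alpha\Big\}}.\tag{2}$$
*In particular, $n\ge c\,d/(\epsilon\alpha^2)$ when $\delta=0$.*

The right-hand side of (2) is the cost of privately estimating a mean to accuracy $\alpha$ in dimension $d/\alpha$.

The hard input hides directions $u_1,\dots,u_K$, with $K\asymp1/\alpha$. Two small groups of *guides* hold hints for the odd and the even directions, respectively. To obtain a hint for $u_{j+1}$, the protocol must query one of its guides at a point correlated with $u_j$, and only the other group has hints for $u_j$. The remaining clients, the *keepers*, hold steep walls that enclose the descent path. A wall is invisible until its direction has been found.

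**Separation from central DP.** For pure DP, Theorem 4.1 exceeds the central bound by a factor $1/\alpha$, up to logarithms. For approximate DP, it exceeds it by a factor at least $1/\sqrt{\alpha d}$, up to logarithms. This answers (*q*2). On the hard inputs, the cause is the visibility of the queries, because few hidden queries suffice.

**Proposition 4.2.** *Assume (1) and $n\ge Cd\ln(1/\alpha)/(\epsilon\alpha)$. There is a protocol with $O(n/\alpha)$ queries whose output is $\epsilon$-DP on all inputs. It finds an $\alpha$-stationary point with probability at least $1/2$ on every input where the proof of Theorem 4.1 requires success.*

**Limited collusion.** A server that addresses clients individually might protect each client only against small coalitions. A polynomial separation survives even for single clients.

**Theorem 4.3.** *Assume (1). Suppose that for every set $B$ of at most $s$ clients and every $i\notin B$, the list of queries addressed to $B$ is $\epsilon$-DP with respect to $f_i$. If the protocol outputs an $\alpha$-stationary point with probability at least $1/2$ on every input, then*
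$$n\ge\frac c\alpha\min\Big\{\frac{d}{\epsilon\alpha},\ \sqrt{\frac{sd}{\epsilon\alpha}}\Big\}.$$

**Sampling the hyper-posterior.** The next result answers (*q*3).

**Theorem 4.4.** *Let $T$ be an integer, and assume (1) with $\alpha=1/T$. There are a Gaussian hyper-prior, a parameter $\tau\asymp d/n$, and a family of inputs with smooth losses $\ell_i:\mathbb R^d\to[0,1]$ such that:*

1. *On this family, a non-private protocol samples $\mathcal Q^*$ exactly in at most $T$ rounds, with one gradient per client per round.*
2. *If a protocol is $(\epsilon,\delta)$-private during training for all smooth $[0,1]$-valued losses, and its output is within total variation $1/4$ of $\mathcal Q^*$ on this family, then*
$$\epsilon\ge c\,\tau\,T^2\min\Big\{1,\sqrt{\frac{\ln(1/\delta)}{dT}}\Big\}.$$

Under pure DP, the privacy loss thus exceeds the inherent level $2\tau$ by a factor of order $T^2$. The sampler is arbitrary: it may be a particle method, a Markov chain or a variational scheme.

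## 5 An optimal federated implementation

Algorithm 1 estimates gradients from their differences, following Fang et al. (2018), Tran & Cutkosky (2022) and Arora et al. (2023). It arranges the differences in a binary tree (Dwork et al., 2010). Its Gaussian guarantee recovers the known rate. We include it because one short proof covers both privacy regimes.

> **Algorithm 1:** executed by the server
>
> 1. Set $r=\alpha/4$ and $\phi_0=0$. Let $l^*$ be the least integer with $2^{l^*}r\ge1$. Let $T$ be the least multiple of $2^{l^*}$ with $T\ge32/\alpha^2$.
> 2. For $k=0,\dots,T-1$:
>    - Broadcast $\phi_k$ and collect the gradients.
>    - Let the *level* $l$ be the largest integer $l\le l^*$ such that $2^l$ divides $k$. Draw independent noise $\zeta_k$.
>    - If $l=l^*$, set $g_k=\nabla F(\phi_k)+\zeta_k$.
>    - Otherwise, set $g_k=g_{k-2^l}+\nabla F(\phi_k)-\nabla F(\phi_{k-2^l})+\zeta_k$.
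>    - Set $\phi_{k+1}=\phi_k-r\,g_k/\|g_k\|$.
> 3. Return $\phi_k$ for a uniformly random $k<T$.

For approximate DP, take $\zeta_k\sim\mathcal N(0,s_l^2I/d)$ with $s_l^2=2^{(l-l^*)/2}\alpha^2/256$. For pure DP, take the density of $\zeta_k$ proportional to $e^{-\|\zeta\|/s_*}$, with $s_*=\alpha/(12d\sqrt{l^*+1})$.

**Theorem 5.1.** *Let $\alpha,\delta\le1/2$ and $\epsilon\le1$. Algorithm 1 makes $O(n/\alpha^2)$ queries and returns an $\alpha$-stationary point with probability at least $1/2$. It is $(\epsilon,\delta)$-private, respectively $(\epsilon,0)$-private, during training when*
$$n\ge C\,\frac{\sqrt{d\ln(1/\delta)}}{\epsilon\alpha^{3/2}},\qquad\text{respectively}\qquad n\ge C\,\frac{d\ln^{3/2}(1/\alpha)}{\epsilon\alpha^2}.$$

Theorem 4.1 is therefore tight up to a constant when $\delta\ge e^{-d/\alpha}$, and up to $\ln^{3/2}(1/\alpha)$ otherwise.

## 6 Conclusion

We determined the privacy-utility trade-off of federated smooth non-convex optimization with a trusted server. The visibility of training carries a polynomial price, so the inherent privacy of Gibbs sampling cannot in general be retained. These are worst-case statements about evaluation-based protocols. They do not exclude better methods for structured models, or computational privacy through encrypted evaluation.

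Two questions remain. The first is the logarithmic gap under pure DP. The second is the optimal rate on all of $\mathcal F$ for query-efficient algorithms that hide their iterates, which our results do not determine.

## 7 Appendix

### 7.1 The hard inputs

**Coordinates and gates.** Let $p=\lfloor(d-1)/2\rfloor$. Write $\phi=(t,x^0,x^1)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, ignoring one coordinate if $d$ is even. Put
$$\rho(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad\rho_j=\rho(x^{j\bmod2}).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has positive derivative in between. Define
$$B(y)=\chi(8y-1),\quad A(y)=\chi(4y-1),\quad \psi(t)=\chi(3t-1),\quad\omega(t)=\chi(6t-1)\chi(5-6t).$$
Thus $B$ rises on $[1/8,1/4]$, $A$ rises on $[1/4,1/2]$, and $\psi$ rises on $[1/3,2/3]$. The window $\omega$ equals $1$ on $[1/3,2/3]$ and vanishes outside $(1/6,5/6)$.

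Given $u_1,\dots,u_K$ in the unit ball of $\mathbb R^p$, set
$$y_j=\langle u_j,\rho_j\rangle,\qquad a_j=A(y_j),\qquad b_j=B(y_j),\qquad\mathcal C_j=\{\phi:y_j\ge1/8\}.$$
We call $\mathcal C_j$ the $j$-th *cap*. Set $a_0=b_0=1$, $a_{K+1}=b_{K+1}=0$ and $\mathcal C_{K+1}=\emptyset$.

**Potentials.** Fix absolute constants $\eta,\kappa\in(0,1/4]$ such that
$$4\eta\|\omega'\|_\infty\le\tfrac14,\qquad2\kappa\le\eta,\qquad2\kappa\le\min\{A'(y):A(y)\in[\tfrac14,\tfrac34]\}.\tag{3}$$
For a parity $e\in\{0,1\}$ and *hints* $h=(h_j)_{j\equiv e}$ in the unit ball, define
$$
\begin{aligned}
R(\phi)&=t\,(2\psi(t)-1)+\kappa\sqrt{1+\|x^0\|^2}+\kappa\sqrt{1+\|x^1\|^2},\\
W(\phi)&=2t\sum_{j=1}^K\big(\psi(t-j+1)-\psi(t-j)\big)\,a_j,\\
U_e^h(\phi)&=\sum_{\substack{1\le j\le K\\ j\equiv e}}\big(\omega(t-j+1)\,b_{j-1}+\omega(t-j)\,b_{j+1}\big)\big(1+\langle h_j,\rho_j\rangle\big).
\end{aligned}
$$

At most two terms of each sum are active at any $t$. The first two derivatives of $\rho$ are bounded independently of $p$. Hence there is an absolute constant $C_1\ge1$ with the following properties.

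- The gradient and Hessian of $R$, and the gap $R(0)-\inf R$, are bounded by $C_1$.
- $W\ge0$, and its value, gradient and Hessian are bounded by $C_1K$.
- $U_e^h\ge0$, and its value, gradient and Hessian are bounded by $C_1$.
- $\|\nabla U_e^h-\nabla U_e^{h'}\|\le C_1\max_j\|h_j-h_j'\|$.

**Clients.** Let $\gamma=16\alpha/\kappa$ and $M_0=\lceil2C_1\gamma n\rceil$. Let $K$ be the largest multiple of $4$ with $4C_1\gamma K\le1$. By (1),
$$K\ge12,\qquad K\asymp1/\alpha,\qquad 2K\le1/\alpha,\qquad 2M_0\le n/4.$$

For an integer $M\in[M_0,2M_0]$, designate $M$ odd guides and $M$ even guides. The other clients are keepers. Set
$$f_i=\gamma R-\frac{\gamma n}{n-2M}\,W\quad\text{(keeper)},\qquad f_i=\gamma R-\frac{\gamma\eta n}{M}\,U_e^{h_i}\quad\text{(guide of parity $e$)},$$
where guide $i$ has its own hints $h_i=(h_{ij})$. Each subtracted term has value, gradient and Hessian bounded by $1/2$, and $\gamma C_1\le1/2$. Therefore $f_i\in\mathcal F$ for all choices of $u_j$ and $h_{ij}$ in the unit ball.

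The definitions give two locality properties.

- **(L1)** With the hints held fixed, replacing $u_j$ by $0$ changes no reply at points outside $\mathcal C_j$. It changes no reply at all from a guide of parity $j$.
- **(L2)** For $j\ge2$, changing $h_{ij}$ affects only replies from guide $i$ at points of $\mathcal C_{j-1}\cup\mathcal C_{j+1}$.

Put $\sigma=\kappa/(256C_1)$. Call an input *faithful* if $\|u_j\|=1$ and $\|h_{ij}-u_j\|\le4\sigma$ for all $i,j$. Let
$$H=W+\eta U_0^u+\eta U_1^u-R,$$
where the superscript $u$ denotes exact hints. On faithful inputs,
$$\|\nabla F+\gamma\nabla H\|\le\gamma\kappa/32=\alpha/2.\tag{4}$$

### 7.2 Properties of the hard inputs

**Lemma 7.1.** *Let $\|u\|=1$, $y=\langle u,\rho(x)\rangle$ and $\theta\ge2\kappa$. If $\|\theta\nabla_xy-\kappa\rho(x)\|\le\kappa/8$, then $y\ge1/2$.*

*Proof.* Write $\rho=\rho(x)$ and $\nu=\sqrt{1-\|\rho\|^2}$. The vector in the hypothesis is $w=\theta\nu(u-y\rho)-\kappa\rho$. Thus
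$$\langle w,u\rangle=\theta\nu(1-y^2)-\kappa y,\qquad\langle w,\rho\rangle=\theta\nu^3y-\kappa(1-\nu^2).$$
Eliminating $\theta$ gives
$$\kappa(1-\nu^2-y^2)=\nu^2y\langle w,u\rangle-(1-y^2)\langle w,\rho\rangle\le\kappa/4.$$
If $|y|<1/2$, then $\nu^2\ge1/2$, and so $\langle w,u\rangle\ge\kappa/2$. If $y\le-1/2$, then again $\langle w,u\rangle\ge\kappa/2$. Both contradict $\|w\|\le\kappa/8$. ∎

**Lemma 7.2.** *On a faithful input, every $\alpha$-stationary point lies in $\mathcal C_K$.*

*Proof.* By (4), such a point has $\|\nabla H\|\le\kappa/8$. Since $|\partial_tH|=1$ for $t\le0$ and for $t\ge K+1$, we have $t\in[j,j+1]$ for some $0\le j\le K$. On this interval, with $\psi$ and $\omega$ evaluated at $t-j$,
$$H=-t+2t\big[(1-\psi)a_j+\psi a_{j+1}\big]+\eta\omega\big[b_j(1+y_{j+1})+b_{j+1}(1+y_j)\big]-\kappa\sum_e\sqrt{1+\|x^e\|^2}.$$
Here $1+y_0$ and $1+y_{K+1}$ are read as $0$. By (3), the $t$-derivative of the third term is at most $1/4$ in absolute value. Hence
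$$D:=-1+2\big[(1-\psi)a_j+\psi a_{j+1}\big]+2t\psi'\,(a_{j+1}-a_j)\quad\text{satisfies}\quad|D|\le\tfrac12.$$

For $k\in\{j,j+1\}\cap[1,K]$, let $\theta_k=\partial H/\partial y_k$. Every term of $\theta_k$ is nonnegative. The variables $y_j$ and $y_{j+1}$ use different blocks of coordinates, so the gradient of $H$ in the block of $y_k$ is $\theta_k\nabla y_k-\kappa\rho_k$. Lemma 7.1 yields
$$\theta_k\ge2\kappa\ \Longrightarrow\ a_k=1.\tag{5}$$

Suppose $t$ is within $1/3$ of an integer $k$. Then $D=2a_k-1$, so $a_k\in[1/4,3/4]$ and $1\le k\le K$. By (3), $\theta_k\ge2tA'(y_k)\ge2\kappa$, which contradicts (5).

Therefore $t-j\in(1/3,2/3)$ and $\omega=1$. Suppose $j<K$. If $a_j>0$, then $b_j=1$, so $\theta_{j+1}\ge\eta$ and $a_{j+1}=1$. Likewise, $a_{j+1}>0$ implies $a_j=1$, which is automatic for $j=0$. Thus $a_j=a_{j+1}\in\{0,1\}$ and $|D|=1$, a contradiction.

Hence $j=K$. Finally, $a_K>0$, since otherwise $D=-1$. ∎

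**Lemma 7.3.** *On a faithful input, $2K$ gradient queries to one keeper and one guide of each parity determine $u_1,\dots,u_K$. Sending the same points to all clients determines the whole input.*

*Proof.* The known term $\gamma R$ can be subtracted from every reply. Suppose $u_{j-1}$ is known, or $j=1$. Query a guide $i$ of parity $j$ at $t=j-1/2$, with its own block set to $0$ and the other block set to $u_{j-1}$ (to $0$ if $j=1$). Then $b_{j-1}=1$, and the gradient in its own block is a known nonzero multiple of $h_{ij}$.

Next, query a keeper at $t=j$ with $\rho_j=\frac38h_{ij}$. Then $y_j\in(1/4,1/2)$, so the gradient of $W$ in this block is a positive multiple of $(I-\rho_j\rho_j^\top)u_j$. This matrix is invertible, so the unit vector $u_j$ is determined. ∎

**A random input.** Write $M=gm$, and split the odd guides into $m$ *teams* of size $g$. Draw all $v_j$ and $\xi_{ij}$ independently from $\mathcal N(0,I/p)$. Let
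$$\Pi(v)=\frac{v}{\max\{\|v\|,1/2\}}.$$
This is the projection of $2v$ onto the unit ball, so it is $2$-Lipschitz. Set $u_j=\Pi(v_j)$. Even guides receive exact hints. Every member of team $i$ receives the hints
$$\Pi(z_{ij}),\qquad z_{ij}=v_j+\sigma\xi_{ij}\qquad(j\text{ odd}).$$

We use the standard Gaussian bounds
$$\Pr[\|v_j\|<1/2]\le e^{-p/8},\qquad\Pr[\|\xi_{ij}\|>1+r]\le e^{-pr^2/2}.$$
With (1), they show that the input is faithful with probability at least $11/12$. Also, for each fixed $\phi$,
$$\Pr[\phi\in\mathcal C_j]\le\Pr[\langle v_j,\rho_j\rangle\ge1/16]\le e^{-p/512}.\tag{6}$$

Say that a protocol *traverses the chain* if, on every faithful input, its output lies in $\bigcup_{j>K/2}\mathcal C_j$ with probability at least $1/2$. Let $\mathcal J$ be the set of odd $j\le K/2$, and let $J=|\mathcal J|=K/4$.

**Lemma 7.4.** *Suppose a protocol traverses the chain. On the random input, with probability at least $1/3$, every cap $\mathcal C_j$ with $j\in\mathcal J$ contains a query addressed to an even guide.*

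*Proof.* Fix $j\ge2$. Run the protocol a second time with the same coins, after setting $u_j$ and all hints $h_{ij}$ to zero. This run is independent of $v_j$. By (6), it avoids the original cap $\mathcal C_j$ except with probability $Ne^{-p/512}$.

By (L1) and (L2), the two runs choose the same queries up to and including the first one that either lies in $\mathcal C_j$, or lies in $\mathcal C_{j-1}\cup\mathcal C_{j+1}$ and is addressed to a guide of parity $j$.

Let $q_j$ be the index of the first query in $\mathcal C_j$. Except with probability $KNe^{-p/512}\le1/12$, the following therefore holds for all $j\ge2$: if $q_j<\infty$, then some query before $q_j$ is addressed to a guide of parity $j$ and lies in $\mathcal C_{j-1}\cup\mathcal C_{j+1}$.

Apply this to the largest $j$ with $q_j<\infty$. The earlier query must lie in $\mathcal C_{j-1}$, so $q_{j-1}<q_j$. No query before $q_{j-1}$ lies in $\mathcal C_j$, so the argument repeats downwards. If the output lies in a cap of index above $K/2$, this gives the conclusion. The probability is at least $\frac12\cdot\frac{11}{12}-\frac1{12}>\frac13$. ∎

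### 7.3 Proof of Theorem 4.1

By Lemma 7.2, the theorem follows from the next proposition.

**Proposition 7.5.** *Under (1), there is an $M\in[M_0,2M_0]$ for which every protocol that traverses the chain and is $(\epsilon,\delta)$-private during training satisfies (2).*

*Proof.* Set
$$L=\min\Big\{\ln\frac1\delta,\ \Big(\frac{\sigma}{1800}\Big)^2Jp\Big\},\qquad g=\min\Big\{M_0,\Big\lfloor\frac L{4\epsilon}\Big\rfloor\Big\},\qquad m=\lceil M_0/g\rceil,\qquad M=gm.$$
By (1), $L\ge2\ln n\ge4$, so $g\ge1$. The protocol is $(\epsilon,e^{-L})$-private during training. Run it on the random input. The *observed list* is $\mathrm{Log}_{-G}$, where $G$ is the set of odd guides.

The proof has three steps. We extract an estimate of each $v_j$ from the observed list, show that it correlates with the guides' noise, and bound this correlation by privacy.

**Step 1.** Let $r_1,r_2,\dots$ be the values of $\rho(x^1)$ along the observed list, and let $\Lambda=16\ln(1000N)$. For $j\in\mathcal J$, define
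$$\pi_k=\min\big\{1,\ e^{\Lambda(\langle\Pi(v_j),r_k\rangle-1/8)}\big\},\qquad w_k=\pi_k\prod_{l<k}(1-\pi_l),\qquad Y_j=\sum_kw_kr_k.$$
The weights sum to at most one, so $\|Y_j\|\le1$. If an observed query lies in $\mathcal C_j$, they sum to one, and all weights after that query vanish.

The indices with $\langle u_j,r_k\rangle<1/16$ have total weight at most $Ne^{-\Lambda/16}=1/1000$. Thus $\langle Y_j,u_j\rangle\ge-1/1000$ always, and $\langle Y_j,u_j\rangle\ge1/20$ when an observed query lies in $\mathcal C_j$. Since $v_j=\max\{\|v_j\|,1/2\}\,u_j$, Lemma 7.4 gives
$$\mathbb E\langle Y_j,v_j\rangle\ge\frac13\cdot\frac12\cdot\frac1{20}-\frac{3/2}{1000}\ge\frac1{150}.\tag{7}$$

**Step 2.** Fix $j\in\mathcal J$. Run the protocol with the same coins after setting $u_j=0$, but keeping all hints. By (L1), the two runs choose the same queries up to and including the first observed query in $\mathcal C_j$. Later weights vanish. Hence $Y_j$, computed with the original $v_j$, is the same for both observed lists.

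The second list depends only on the coins, on $z_{1j},\dots,z_{mj}$, and on the random vectors with other direction indices. Condition on all of these. The list is then fixed, and $Y_j$ is a bounded Lipschitz function of $v_j$. Almost everywhere,
$$\|\nabla_{v_j}\pi_l\|\le2\Lambda\pi_l,\qquad\sum_k\Big|\frac{\partial w_k}{\partial\pi_l}\Big|\le2\prod_{l'<l}(1-\pi_{l'}).$$
In the second bound, the term $k=l$ equals the displayed product, and the terms $k>l$ sum to at most that product. Consequently,
$$|\operatorname{div}_{v_j}Y_j|\le\sum_k\|\nabla_{v_j}w_k\|\le4\Lambda\sum_lw_l\le4\Lambda.\tag{8}$$

The conditional density of $v_j$ is proportional to
$$\exp\Big(-\frac p2\|v_j\|^2-\frac p{2\sigma^2}\sum_i\|z_{ij}-v_j\|^2\Big).$$
Its logarithmic gradient is $-pv_j+(p/\sigma)\sum_i\xi_{ij}$. Integration by parts, followed by (7), (8) and (1), yields
$$\frac1\sigma\sum_{i=1}^m\mathbb E\langle Y_j,\xi_{ij}\rangle=\mathbb E\langle Y_j,v_j\rangle-\frac1p\,\mathbb E\operatorname{div}_{v_j}Y_j\ge\frac1{150}-\frac{4\Lambda}p\ge\frac1{300}.$$
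With $X_i=\sum_{j\in\mathcal J}\langle Y_j,\xi_{ij}\rangle$, summing over $j$ gives
$$\sum_{i=1}^m\mathbb EX_i\ge\frac{\sigma J}{300}.\tag{9}$$

**Step 3.** Fix a team $i$. Replace its noise vectors by independent copies, and run the protocol on the resulting input. Compute $X_i'$ from the new observed list, using the original $v_j$ and $\xi_{ij}$.

The new list and the $v_j$ are jointly independent of $(\xi_{ij})_j$. Thus $X_i'$ is conditionally a centered Gaussian with variance at most $J/p$. For $x=\sqrt{2JL/p}$, we obtain $\Pr[X_i'>x]\le e^{-L}$.

Conditionally on all the Gaussian vectors, the two inputs differ at $g$ odd guides, and $\{X_i>x\}$ is an event of the observed list. Apply group privacy, with $g\epsilon\le L/4$, and then average. This gives
$$\Pr[X_i>x]\le e^{L/4}e^{-L}+ge^{L/4}e^{-L}\le2ge^{-3L/4}.$$
Because $\|Y_j\|\le1$,
$$X_i\le x+2J\,\mathbf 1\{X_i>x\}+\sum_{j\in\mathcal J}(\|\xi_{ij}\|-2)_+.$$
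Each term of the last sum has expectation at most $e^{-p/2}$. Using $4gm\le n$, $L\ge2\ln n$ and (1), we get
$$\sum_{i=1}^m\mathbb EX_i\le mx+J\big(n^{-1/2}+ne^{-p/2}\big)\le mx+\frac{\sigma J}{600}.\tag{10}$$

**Merging the steps.** Inequalities (9) and (10), together with the choice of $L$, imply
$$m\ge\frac\sigma{900}\sqrt{\frac{Jp}L}\ge2.$$
Hence $g<M_0$, so $g=\lfloor L/(4\epsilon)\rfloor\ge L/(8\epsilon)$. Also $M_0\ge2$, so $M_0\le4C_1\gamma n$. Therefore
$$8C_1\gamma n\ge gm\ge\frac{c}{\epsilon}\sqrt{JpL}.$$
Since $\gamma\asymp\alpha$ and $Jp\asymp d/\alpha$, this is (2). ∎

### 7.4 Proof of Proposition 4.2

The proof above requires success only on faithful inputs. Form $M$ disjoint triples, each containing a keeper and one guide of each parity. For each triple, run the $2K$ queries of Lemma 7.3 and select a maximizer of the recovered function $H$ by a fixed rule. A maximizer exists and has norm at most $C/\alpha$, because $R$ grows linearly and the other terms are $O(K)$.

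Round this point to a fixed $(\alpha/2)$-net of the ball of radius $C/\alpha$, and count it as the triple's vote. If any step is undefined, the triple votes for a default point. The net has at most $(C/\alpha)^{2d}$ points. Release a net point with probability proportional to $\exp(\epsilon\cdot\text{votes}/2)$.

Each client affects one vote, so the output is $\epsilon$-DP on all inputs. On a faithful input, all triples vote for the same point. It is $\alpha$-stationary by (4) and smoothness. Since $M\ge\alpha n$, the assumption on $n$ makes $e^{\epsilon M/2}$ at least the size of the net. This point is therefore released with probability at least $1/2$. ∎

### 7.5 Proof of Theorem 4.3

Use the random input with $M=M_0$ and $g=1$. Partition the even guides into $\lceil M/s\rceil$ coalitions of size at most $s$, and let $r=\lceil J/\lceil M/s\rceil\rceil$. By Lemmas 7.2 and 7.4, some fixed coalition receives queries in at least $r$ of the caps $(\mathcal C_j)_{j\in\mathcal J}$ with probability at least $1/(3n)$.

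Now set all odd hints to zero. This changes $M$ clients outside the coalition, so the same event has probability at least $e^{-M\epsilon}/(3n)$.

We bound this probability from above. Fix candidate first-hit indices $q_j\in\{1,\dots,N,\infty\}$ for $j\in\mathcal J$, of which $l$ are finite. Consider the run in which $u_j$ is replaced by zero when answering queries numbered below $q_j$. By (L1), it coincides with the actual run whenever the candidate indices are correct.

In this run, query $q_j$ is independent of the vectors $u_k$ with $k\in\mathcal J$ and $q_k\ge q_j$. Exposing the vectors in order of their indices and using (6), the candidate indices are correct with probability at most $e^{-pl/512}$. Thus, by (1),
$$\frac{e^{-M\epsilon}}{3n}\le\sum_{l\ge r}\big(KNe^{-p/512}\big)^l\le\frac{e^{-pr/1024}}{3n}.$$
Since $r\ge\frac J2\min\{1,s/M\}$, it follows that
$$M\ge c\min\Big\{\frac{Jp}{\epsilon},\sqrt{\frac{sJp}{\epsilon}}\Big\}\ge2.$$
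The bound $M\le4C_1\gamma n$ completes the proof. ∎

### 7.6 Proof of Theorem 4.4

Take the faithful inputs, with $M$ from Proposition 7.5. Set $\ell_i=1+f_i-\gamma R$, which takes values in $[1/2,1]$. Since $R$ is known, queries to $\ell_i$ and to $f_i$ are equivalent. Lemma 7.3 determines the whole input in $2K\le T$ rounds, which proves the first claim.

Under $\mathcal P$, let $t\sim\mathcal N(0,K^2)$, and let the other coordinates be independent standard Gaussians. Consider
$$E=\{|t-K|\le1/3,\ y_K\ge1/2\}.$$
The condition $y_K\ge1/2$ holds if the component of $x^0$ along $u_K$ is at least $\sqrt p$ and its orthogonal part has squared norm at most $2p$. Together with (1), this gives $\mathcal P(E)\ge e^{-Cd}$.

The average loss is $1-\gamma(W+\bar U)$, where the averaged hint term satisfies $0\le\bar U\le4\eta\le1$. On $E$, we have $W\ge2K-1$. Outside $\bigcup_{j>K/2}\mathcal C_j$, we have $W\le K+2$. The average losses in the two regions thus differ by at least $\gamma(K-4)\ge1/(8C_1)$. Therefore
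$$\mathcal Q^*\Big(\mathbb R^d\setminus\bigcup_{j>K/2}\mathcal C_j\Big)\le e^{Cd-n\tau/(8C_1)}\le\frac14$$
when $\tau$ is a sufficiently large constant multiple of $d/n$.

A sampler within total variation $1/4$ of $\mathcal Q^*$ consequently traverses the chain. The proof of Proposition 7.5 uses privacy only on inputs of the form in Section 7.1, for which the $\ell_i$ are smooth and $[0,1]$-valued. Hence (2) holds with $\alpha=1/T$. Rearranging it gives the second claim. ∎

### 7.7 Proof of Theorem 5.1

**Utility.** The error $e_k=g_k-\nabla F(\phi_k)$ is a sum of independent centered noise vectors, at most one from each level. Their second moments are $s_l^2$ in the Gaussian case and $d(d+1)s_*^2$ in the other case. In both cases, $\mathbb E\|e_k\|^2\le\alpha^2/64$.

Smoothness gives
$$F(\phi_{k+1})\le F(\phi_k)-r\|\nabla F(\phi_k)\|+2r\|e_k\|+r^2/2.$$
Summing over $k$ and using $F(0)-\inf F\le1$,
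$$\frac1T\sum_{k<T}\mathbb E\|\nabla F(\phi_k)\|\le\frac1{rT}+\frac\alpha4+\frac r2\le\frac\alpha2.$$
Markov's inequality proves the utility claim.

**Privacy.** All queries and the output are obtained by post-processing $(g_k)_{k<T}$. Given the earlier values, a step of level $l$ has Euclidean sensitivity at most $2^{l+1}r/n$. For $l<l^*$, this follows from smoothness and $\|\phi_k-\phi_{k-2^l}\|\le2^lr$. For $l=l^*$, it follows from $\|\nabla f_i\|\le1\le2^{l^*}r$. There are at most $T/2^l$ steps of level $l$.

In the pure case, a step with sensitivity $\Delta$ is $(\Delta/s_*)$-DP by the triangle inequality. Basic composition gives a total of at most
$$\frac{2(l^*+1)Tr}{ns_*}\le C\,\frac{d\ln^{3/2}(1/\alpha)}{n\alpha^2}.$$

In the Gaussian case, we use three facts about zero-concentrated DP (zCDP) from Bun & Steinke (2016). Noise $\mathcal N(0,vI)$ at sensitivity $\Delta$ gives $\Delta^2/(2v)$-zCDP. These parameters add under adaptive composition. Finally, $\mu$-zCDP implies $(\mu+2\sqrt{\mu\ln(1/\delta)},\delta)$-DP. Here
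$$\mu\le\sum_{l=0}^{l^*}\frac T{2^l}\cdot\frac{d\,(2^{l+1}r/n)^2}{2s_l^2}\le C\,\frac{dT\,2^{l^*}}{n^2}\le\frac{Cd}{n^2\alpha^3}.$$
Both stated conditions on $n$ follow. ∎
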